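# Extension, Gluing and Rectification: A local-to-global principle for Gaussian Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A guarantee of Gaussian differential privacy (GDP) consists of infinitely many $(\epsilon,\delta)$ conditions, which one algorithm must meet on all datasets. We show that the conditions can be met one at a time, by different algorithms, and only on the datasets of interest. Suppose that a target algorithm on a set $H$ of datasets can be approximated in total variation, for each $\epsilon$ separately, by an algorithm that satisfies on $H$ the corresponding condition of $\mu$-GDP. Then it can be approximated by a single algorithm that is $\mu^*$-GDP on all datasets of at most $n$ individuals. At fixed accuracy, $\mu^*=O(\mu+(\mu^2\log n)^{1/3})$. The bound does not depend on the output space or on the size of the data universe, and the exponent $2/3$ is optimal.

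In particular, the extension theorem for pure differential privacy has a counterpart for GDP and for concentrated differential privacy once a small total variation error is allowed. Without that error, extension can cost a factor of order $n^{1/4}$. As an application, every algorithm has a GDP version that nearly reproduces it at each dataset on whose sub-datasets it is already GDP.

## 1 Introduction

A privacy guarantee has to cover situations that an analyst does not expect to meet, including unusual datasets and extremely rare outputs. Accuracy is needed only for ordinary data and ordinary outputs. Much of the work in designing a private algorithm goes into closing this gap. Differential privacy (DP) makes the requirement precise.

**Definition 1.1** [6]. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathcal A(x)(E)\le e^\epsilon\mathcal A(x')(E)+\delta$ for all neighbouring datasets $x,x'$ and all events $E$. Here $\mathcal A(x)$ denotes the law of the output on $x$. The case $\delta=0$ is called pure DP.

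Dong, Roth and Su [5] replaced the two parameters by a comparison with the Gaussian distribution. With $\Phi$ the standard normal distribution function, put
$$\gamma(P,Q)=\sup_E\left|\Phi^{-1}(P(E))-\Phi^{-1}(Q(E))\right|,$$
where equal infinite values have difference zero. An algorithm is $\mu$-GDP if $\gamma(\mathcal A(x),\mathcal A(x'))\le\mu$ for all neighbours. By [5, Corollary 2.13], this holds exactly when it is $(\epsilon,\delta_\mu(\epsilon))$-DP for every $\epsilon\ge0$, where
$$\delta_\mu(\epsilon)=\Phi(-\epsilon/\mu+\mu/2)-e^\epsilon\,\Phi(-\epsilon/\mu-\mu/2).$$

GDP composes exactly and is easy to interpret. However, it forbids a standard device of $(\epsilon,\delta)$ analysis, which is to charge a rare failure to $\delta$. Liu, Sun, Jiang and Kong [14] studied how to bring existing algorithms into the framework. They call an algorithm $(\epsilon_h,\mu)$-head GDP if it meets the conditions with $\epsilon\le\epsilon_h$, and they show that the remaining tail decides whether it is GDP at all. For a numerical output, they repair the tail by clipping and adding Laplace noise. They ask for more versatile repairs, and for ways to combine repair with verification.

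We address the general question behind these: *which algorithms can be made GDP without noticeably changing their output?* There is an obvious necessary condition. Each of the $(\epsilon,\delta_\mu(\epsilon))$ conditions must be achievable by itself, on the datasets where the output is to be preserved. Our main theorem says that this condition is also sufficient, up to a change in $\mu$ whose exponent we determine.

For pure DP there is only one condition to meet. Borgs, Chayes, Smith and Zadik [1] proved that an $\epsilon$-DP algorithm on any set of datasets extends to a $2\epsilon$-DP algorithm on all datasets. This is the closest earlier result. Its proof takes a pointwise infimum of densities and relies on a privacy loss that is bounded at every output. Lipschitz extensions of statistics serve the same purpose for particular mechanisms [10, 16].

Under $(\epsilon,\delta)$-DP, one can instead test privately whether a computation is stable near the given dataset [7]. General forms of this idea examine sub-datasets [8, 11, 13], and they spend $\delta$ on the chance that the test errs. Lin, Wang, Ma and Wang [12] remove $\delta$ by post-processing, at a cost that depends on the size or dimension of the output space. To our knowledge, no general extension theorem was known for GDP or for zero-concentrated DP (zCDP) [2]. Nor do we know an earlier way to merge algorithms designed for different values of $\epsilon$.

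### 1.1 Outline

Section 2 formulates the necessary condition, and Section 3 states that it is sufficient. Section 4 gives the construction and then shows that its main losses cannot be avoided. Section 5 applies the theorem to extension, to untrusted algorithms and to head conditions. The main proofs are in the Appendix. The results concern existence, and the construction is not computationally efficient.

## 2 Privacy on a set of datasets and a separate GDP condition

Let $\mathcal D$ be a countable collection of datasets, each with at most $n\ge1$ individuals. Every subset of the individuals of $x\in\mathcal D$ determines a sub-dataset $z\subseteq x$ in $\mathcal D$, regardless of the order of deletion. There is one empty dataset. Sets of records are one example, and graphs with their induced subgraphs are another.

Two datasets are neighbours if one arises from the other by deleting an individual. The resulting path distance $d$ is at most $2n$. A replacement takes two steps, so our results also cover replacement, up to a factor of two. We write $|x\setminus z|$ for the number of deleted individuals and put
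$$S(x,R)=\{z\subseteq x:|x\setminus z|\le R\}.$$
This set has at most $(n+1)^R$ elements. A function is $\lambda$-Lipschitz on a set of datasets if it changes by at most $\lambda$ between neighbours in that set.

The output space is any measurable space. Densities are taken with respect to a probability measure $\nu$ that dominates the countably many laws involved. The letters $c,C$ denote positive absolute constants.

A nonempty set $H\subseteq\mathcal D$ may contain no neighbouring pairs. As in [1], privacy on $H$ therefore means the guarantee that group privacy would give.

**Definition 2.1.** An algorithm $\mathcal A$ defined on $H$ is *$\mu$-GDP on $H$* if $\gamma(\mathcal A(x),\mathcal A(x'))\le\mu\,d(x,x')$ for all $x,x'\in H$. It is *$(\epsilon,\delta)$-DP on $H$* if, for all $x,x'\in H$ and all events $E$,
$$\mathcal A(x)(E)\le e^{\epsilon d}\mathcal A(x')(E)+d\,e^{\epsilon d}\delta,\qquad d=d(x,x').$$

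Both properties hold for restrictions of algorithms with the corresponding guarantee on $\mathcal D$. Moreover, $\mu$-GDP on $H$ implies $(\epsilon,\delta_\mu(\epsilon))$-DP on $H$. To see this, iterate the inequality $\Phi(\Phi^{-1}(p)+\mu)\le e^\epsilon p+\delta_\mu(\epsilon)$.

Two algorithms are *$\eta$-close on $H$* if their output laws are within total variation distance $\eta$ at every $x\in H$.

**Definition 2.2 (Separate condition).** An algorithm $\mathcal M$ is *$(\eta,\mu)$-separately GDP on $H$* if, for every $\epsilon>0$, it is $\eta$-close on $H$ to some algorithm $\mathcal A_\epsilon$ that is $(\epsilon,\delta_\mu(\epsilon))$-DP on $H$.

The algorithms $\mathcal A_\epsilon$ may be designed independently. Each may disclose its whole input with positive probability, and none needs to be defined outside $H$.

## 3 The identification of rectifiable algorithms

If $\mathcal M$ is $\eta$-close on $H$ to a $\mu$-GDP algorithm, then it is $(\eta,\mu)$-separately GDP on $H$. Our main result is a converse. For $\mu>0$ and $0<\beta\le1/4$, put
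$$\mu^*=C\left(\mu\sqrt{\log(1/\beta)}+\big(\mu^2\log(1/\beta)\log(n+1)\big)^{1/3}\right),\tag{1}$$
where $C$ is a sufficiently large absolute constant.

**Theorem 3.1.** If $\mathcal M$ is $(\eta,\mu)$-separately GDP on $H$, then there is an algorithm that is $\mu^*$-GDP on all of $\mathcal D$ and is $\big((1+4\log_2n)\eta+\beta\big)$-close to $\mathcal M$ on $H$.

The privacy guarantee is exact. It has no failure probability and no exceptional datasets. The errors $\eta$ and $\beta$ measure only how well the output is preserved.

The next lemma is how we recognize GDP. It allows unnormalized densities and needs a moment bound under only one of the two laws.

**Lemma 3.2.** Let $w,w'$ be positive integrable functions with normalizations $P,Q$. Suppose that
$$|\log(w'/w)|\le s(1+s+\sqrt U),$$
where $s>0$, $U\ge0$ and $\mathbb E_Pe^U\le e$. Then $\gamma(P,Q)\le Cs$.

Under $\rho$-zCDP, the privacy loss $\ell$ satisfies $P(|\ell|>\rho+u)\le2e^{-u^2/(4\rho)}$ by the Chernoff bound. The lemma with $U=(|\ell|-\rho)_+^2/(12\rho)$ then gives $C\sqrt\rho$-GDP; see [3] for the optimal conversion. Conversely, $\mu$-GDP implies $(\mu^2/2)$-zCDP [5]. Our results therefore hold for zCDP as well, with different constants.

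## 4 The gluing transformation

We prove a more general statement, in which only the first algorithm has to be useful. The others only have to put a small amount of mass on its outputs.

Fix $\sigma>0$ and $0<\beta\le1/25$, and let $\tau=\log(1/\beta)\ge3$. Define the scales
$$R_j=2^j\max\{200,\lceil2\sqrt\tau/\sigma\rceil\},\qquad \epsilon_j=\sigma^2R_j,\qquad L_j=\sigma^2R_j^2,$$
$$\delta_j=(n+1)^{-22R_j}e^{-68L_j}.$$
Note that $L_j=\epsilon_jR_j\ge4^{j+1}\tau$.

**Theorem 4.1 (Gluing).** Let $J\ge1$, and let $\mathcal A_0,\dots,\mathcal A_J$ be algorithms on $H$ with densities $a_j$. Suppose that $\mathcal A_j$ is $(\epsilon_j,\delta_j)$-DP on $H$ for $j<J$, and that $\mathcal A_J$ ignores its input. Put
$$\eta(x)=\mathcal A_0(x)\big\{y:\ a_0(x,y)>e^{L_j/16}a_j(x,y)\text{ for some }1\le j\le J\big\}.$$
Then there is a $C\sigma\sqrt\tau$-GDP algorithm $\mathcal B$ on $\mathcal D$ such that $\mathrm{TV}(\mathcal B(x),\mathcal A_0(x))\le\eta(x)+7\beta$ for all $x\in H$.

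A mixture of the $\mathcal A_j$ would retain the failures of its heaviest component. We instead write $\log a_0$ as a telescoping sum across the scales, as in a chaining argument, and repair each difference separately.

### 4.1 Repairing one scale

For a real function $f$ on $\mathcal D$, define
$$\Lambda_\lambda f(x)=\max_{z\subseteq x}\ \min_{z'\subseteq z}\ \big[f(z')+\lambda|z\setminus z'|-\lambda|x\setminus z|\big].$$
This combines two one-sided versions of McShane's formula [15]. Enforcing sensitivity through sub-datasets is due to Cummings and Durfee [4], and the operator is closely related to the monotonizations of Linder, Raskhodnikova, Smith and Steinke [13].

**Lemma 4.2.** The function $\Lambda_\lambda f$ is $\lambda$-Lipschitz, and
$$\min_{z\subseteq x}\big[f(z)+\lambda|x\setminus z|\big]\le\Lambda_\lambda f(x)\le\max_{z\subseteq x}\big[f(z)-\lambda|x\setminus z|\big].\tag{2}$$
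In particular, $|f|\le L$ implies $|\Lambda_\lambda f|\le L$. If $|f(z)-f(x)|\le\lambda|x\setminus z|$ for all $z\subseteq x$, then $\Lambda_\lambda f(x)=f(x)$.

Let $r(x)=d(x,H)$. A truncated form of the operator extends a log-density from $H$ and makes it Lipschitz near $H$, outside a rare set of outputs.

**Lemma 4.3.** Let $\mathcal A$ be $(\epsilon,\delta)$-DP on $H$, with positive finite densities $a$. Let $R$ be an integer with $\epsilon R\ge1$. There is a real function $g(x,y)$, defined for all $x\in\mathcal D$, with the following properties.

1. $g(x,\cdot)=\log a(x,\cdot)$ for $x\in H$, and $\int e^{g(x,\cdot)}d\nu\le1$ for every $x$.
2. Let $N(x)$ be the set of $y$ for which $g(\cdot,y)$ is not $16\epsilon$-Lipschitz on $S(x,R)$. If $r(x)\le R$, then
$$\sum_{z\in S(x,R)}\int_{N(x)}e^{g(z,\cdot)}d\nu\le(n+1)^{22R}e^{60\epsilon R}\delta.$$

As in [8], the union bound in the proof runs over deletions only. This is why the size of the data universe does not appear.

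### 4.2 Joining the scales

Assume for now that all densities are positive and finite. For $j<J$, let $g_j$ and $N_j$ come from Lemma 4.3 applied to $\mathcal A_j$ and $R_j$. Put $g_J=\log a_J$ and $N_J=\varnothing$. For $j<J$, let $c_j$ be $g_j-g_{j+1}$ clipped to $[-L_j,L_j]$. For each output $y$, define
$$h_j=\Lambda_{48\epsilon_j}c_j,\qquad G=g_J+\sum_{j<J}h_j,$$
$$\psi=\max\Big\{\sigma r,\ \max_{j<J}\frac{2|h_j|-L_j}{\sqrt{L_j}}\Big\},\qquad w=e^{G-29\psi^2}.\tag{3}$$
Add one output $\bot$ with weight $\beta$. The algorithm $\mathcal B(x)$ samples in proportion to these weights. If desired, $\bot$ can then be replaced by any fixed output.

For typical outputs on $H$, the sum telescopes and $\psi=0$, so $w=a_0$. Otherwise, consider the highest scale $j$ at which something goes wrong. The terms above it still telescope, and the remaining terms are Lipschitz. Hence $G$ changes by $O(\epsilon_j)$ between neighbours.

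Such outputs have total weight at most of order $e^{-L_j}$. Either they were rare already, or the factor $e^{-29\psi^2}$ makes them rare. Since $L_j=\epsilon_j^2/\sigma^2$, this is a Gaussian tail. The extra factor is affordable because $\psi$ has the same Lipschitz constant, $96\sigma$, at every scale.

### 4.3 Understanding the loss

The term $\mu^{2/3}$ in (1) cannot be improved, and the error $\beta$ cannot be removed.

**Theorem 4.4.** Let $0\le\beta\le1/25$ and $\tau=\log(1/\beta)\in[3,\infty]$. Let $0<\mu\le\sqrt\tau$ and $n\ge\max\{16,\,384\mu^{-4/3}\}$. There are $\mathcal D$, $H$ and an algorithm $\mathcal M$ that is $\mu$-GDP on $H$ with the following property. Every $\mu'$-GDP algorithm on $\mathcal D$ that is $\beta$-close to $\mathcal M$ on $H$ has
$$\mu'\ge c\min\{\mu^{2/3}\tau^{1/6},\ \mu n^{1/4}\}.$$

For fixed $\beta>0$ and $\mu\le1$, this bound is of order $\mu^{2/3}$ throughout the stated range of $n$. Theorem 3.1 is then optimal up to a factor $O((\log n)^{1/3})$. For $\beta=0$, the bound says that an exact extension can lose a factor of order $n^{1/4}$, at any value of $\mu$. The corresponding factor for pure DP is $2$.

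Two further limitations explain the form of Definition 2.2.

**Theorem 4.5.** The following hold for all sufficiently large $n$.

1. For each $\mu\ge4/\sqrt n$, some $(n\mu^2/16,\mu)$-head GDP algorithm is not $1/3$-close on $\mathcal D$ to any GDP algorithm, whatever its parameter.
2. For $\mu=4/\sqrt n$, there is a task that can be solved with probability $2/3$ under $(\epsilon,\delta_\mu(\epsilon))$-DP for each $\epsilon$, but cannot be solved with probability $2/3$ under $(1/10)$-GDP.

Thus large values of $\epsilon$ cannot be ignored. It is also not enough for the algorithms $\mathcal A_\epsilon$ to solve the same task, since their answers must overlap. When each input has a unique correct answer, the overlap is automatic, and Theorem 3.1 applies with a deterministic $\mathcal M$.

## 5 Applications

### 5.1 An extension theorem for GDP

Taking $\mathcal A_\epsilon=\mathcal M$ and $\eta=0$ gives the counterpart of [1].

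**Corollary 5.1.** Every algorithm that is $\mu$-GDP on $H$ is $\beta$-close on $H$ to an algorithm that is $\mu^*$-GDP on $\mathcal D$.

We will use a simple property of the distance. Along a shortest path from $x$ to $x'$, the individuals of $x$ who are never deleted form a common sub-dataset $z$. Hence
$$d(x,x')=|x\setminus z|+|x'\setminus z|.\tag{4}$$

For example, consider an algorithm on the edge set of a graph that is $(\mu/\Delta)$-GDP under the change of one edge. By (4), it is $\mu$-GDP for the node distance on graphs of maximum degree at most $\Delta$. It therefore has a version that is $\mu^*$-GDP for nodes on all graphs with at most $n$ nodes, and is $\beta$-close to it on the graphs of bounded degree. The output can be anything, including a synthetic graph.

### 5.2 Handling untrusted algorithms

Call $x$ *$\mu$-safe* for an algorithm $\mathcal A$ if $\gamma(\mathcal A(z),\mathcal A(z'))\le\mu$ for all neighbouring sub-datasets $z,z'$ of $x$.

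**Corollary 5.2.** For every algorithm $\mathcal A$ on $\mathcal D$, there is a $\mu^*$-GDP algorithm $\mathcal B$ such that $\mathrm{TV}(\mathcal B(x),\mathcal A(x))\le\beta$ at every $\mu$-safe $x$.

*Proof.* Let $H$ be the set of safe datasets, which contains the empty dataset. By (4) and the triangle inequality, $\mathcal A$ is $\mu$-GDP on $H$. Apply Corollary 5.1. ∎

This combines verification with repair. Privacy holds even if the claims made about $\mathcal A$ are false. Accuracy depends only on how $\mathcal A$ treats parts of the actual dataset.

For instance, let $f$ be any statistic with values in $\mathbb R^k$, and let $\mathcal A(x)=N(f(x),(\Delta/\mu)^2I)$. Then $\mathcal B$ reproduces this Gaussian mechanism, up to $\beta$, whenever $f$ has Euclidean sensitivity at most $\Delta$ among the sub-datasets of $x$. The global sensitivity may be infinite, and $\mu^*$ does not depend on $k$.

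### 5.3 Rectifying a head condition

The proof of Theorem 3.1 uses only values $\epsilon\le\mu^*+n(\mu^*)^2$. This gives the following.

**Corollary 5.3.** If $\epsilon_h\ge\mu^*+n(\mu^*)^2$, then every $(\epsilon_h,\mu)$-head GDP algorithm is $\beta$-close on $\mathcal D$ to a $\mu^*$-GDP algorithm.

The procedure of [14] keeps $\mu$ unchanged, but it needs a numerical output, which it clips and perturbs. Corollary 5.3 allows any output and nearly preserves its law. For fixed $\mu$ and $\beta$, it combines with Theorem 4.5 to place the required head length between $\Omega(n)$ and $O(n(\log n)^{2/3})$.

## 6 Conclusion and Future Work

To approximate a given algorithm under GDP, it suffices to approximate it under each $(\epsilon,\delta)$ condition separately, and only where accuracy is wanted. The cost is a change from $\mu$ to about $\mu+\mu^{2/3}$, and this exponent is optimal.

Three questions remain. We do not know whether the factor $(\log n)^{1/3}$ is necessary, or what the exact dependence on $\beta$ is. Our lower bound uses a proper subset $H$, so gluing may be cheaper when $H=\mathcal D$. Finally, the construction uses densities on exponentially many sub-datasets, and efficient versions for structured algorithms would be valuable.

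## References

[1] C. Borgs, J. Chayes, A. Smith and I. Zadik. Private algorithms can always be extended. arXiv:1810.12518, 2018.

[2] M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.

[3] Y.-W. Chen, A. Pandey and J. Awan. Optimal conversion from zero-concentrated to Gaussian differential privacy. arXiv:2611.01218, 2026.

[4] R. Cummings and D. Durfee. Individual sensitivity preprocessing for data privacy. SODA, 2020.

[5] J. Dong, A. Roth and W. J. Su. Gaussian differential privacy. arXiv:1905.02383, 2019.

[6] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov and M. Naor. Our data, ourselves: privacy via distributed noise generation. EUROCRYPT, 2006.

[7] C. Dwork and J. Lei. Differential privacy and robust statistics. STOC, 2009.

[8] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka and C. Zhang. User-level differential privacy with few examples per user. NeurIPS, 2023.

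[9] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemporary Mathematics 26, 1984.

[10] S. Kasiviswanathan, K. Nissim, S. Raskhodnikova and A. Smith. Analyzing graphs with node differential privacy. TCC, 2013.

[11] N. Kohli and P. Laskowski. Differential privacy for black-box statistical analyses. PoPETs, 2023.

[12] Y. Lin, E. Wang, Y.-A. Ma and Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. 2025.

[13] E. Linder, S. Raskhodnikova, A. Smith and T. Steinke. Privately evaluating untrusted black-box functions. STOC, 2025.

[14] Y. Liu, K. Sun, B. Jiang and L. Kong. Identification, amplification and measurement: a bridge to Gaussian differential privacy. NeurIPS, 2022.

[15] E. J. McShane. Extension of range of functions. Bulletin of the AMS 40, 1934.

[16] S. Raskhodnikova and A. Smith. Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. FOCS, 2016.

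## Appendix: Proofs

We write $z-i$ for $z$ with individual $i$ deleted. The output $y$ is suppressed when it is fixed.

### A.1 Proof of Lemma 3.2

Let $\ell=\log(w'/w)$. Take an event $E$ with $P(E)>0$, and put $t=\sqrt{\log(e/P(E))}\ge1$. Then $\mathbb E_P[e^U\mid E]\le e^{t^2}$.

With $\theta=\min\{1,s/t\}$, we have $s\sqrt U\le\theta U+s^2/(4\theta)$. Jensen's inequality gives
$$\left|\log\frac{\int_Ew'}{\int_Ew}\right|\le\log\mathbb E_P[e^{|\ell|}\mid E]\le s+s^2+\theta t^2+\frac{s^2}{4\theta}\le3st+2s^2.$$
The same bound for the whole space, where $t=1$, controls the ratio of the normalizing constants. Thus $t'=\sqrt{\log(e/Q(E))}$ satisfies
$$|t'^2-t^2|\le6st+4s^2.$$
If $|t'-t|\ge s$, then $t+t'\ge\max\{t,s\}$, and division by $t+t'$ gives $|t'-t|\le10s$. So this bound holds in every case.

Apply it to $E$ and to its complement. For $0<P(E)<1$, the function
$$\Psi(p)=\sqrt{\log(e/(1-p))}-\sqrt{\log(e/p)}$$
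satisfies $|\Psi(P(E))-\Psi(Q(E))|\le20s$.

Write $p=\Phi(-z)\le1/2$. The standard bounds on the normal tail give $\Phi'(z)/p\ge c(1+z)$ and $\log(e/p)\le C(1+z)^2$. Hence
$$(\Phi^{-1})'(p)\le\frac{C}{p\sqrt{\log(e/p)}}\le2C\,\Psi'(p).$$
By symmetry, $(\Phi^{-1})'\le2C\Psi'$ on all of $(0,1)$. Integrate between $P(E)$ and $Q(E)$. Events of probability zero or one need no argument, since $P$ and $Q$ are equivalent. ∎

### A.2 Proof of Lemma 4.2

Let $m(z)=\min_{z'\subseteq z}[f(z')+\lambda|z\setminus z'|]$ and $F=\Lambda_\lambda f$. Every sub-dataset of $z-i$ is a sub-dataset of $z$. Therefore $m(z)\le m(z-i)+\lambda$, and likewise $F(x)\ge F(x-i)-\lambda$.

For the reverse inequality, let $z$ attain $F(x)$. If $i\notin z$, then $z\subseteq x-i$ and $F(x-i)\ge F(x)+\lambda$. If $i\in z$, then
$$F(x-i)\ge m(z-i)-\lambda|x\setminus z|\ge F(x)-\lambda.$$
Finally, (2) follows from $F(x)\ge m(x)$ and $m\le f$. ∎

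### A.3 Proof of Lemma 4.3

**A tail bound.** Let $h,h'\in H$ satisfy $d(h,h')\le D$, where $D>0$. Let $E=\{a(h,\cdot)>e^{2\epsilon D}a(h',\cdot)\}$. Definition 2.1 gives
$$\mathcal A(h)(E)\le e^{-\epsilon D}\mathcal A(h)(E)+De^{\epsilon D}\delta.$$
Since $(1-e^{-v})^{-1}\le1+1/v$ for $v>0$,
$$\mathcal A(h)(E)\le(D+1/\epsilon)\,e^{\epsilon D}\delta.\tag{5}$$

**The construction.** Choose a nearest point $\pi(z)\in H$ for every $z$. Put $\kappa=4\epsilon$ and $u(z)=\log a(\pi(z),y)$, and define
$$m(z)=\min_{z'\in S(z,r(z))}\big[u(z')+3\kappa|z\setminus z'|\big],$$
$$T(z)=\max_{z'\in S(z,r(z))}\big[m(z')-3\kappa|z\setminus z'|\big],\qquad g=\min\{u,\,T-\kappa r\}.$$
On $H$ we have $m=T=g=u$. Everywhere, $m\le u$ and $g\le u$. This proves property 1.

**The exceptional set.** Fix $x$ with $r(x)\le R$, and let $W=\pi(S(x,7R))$. Each $z\in S(x,7R)$ has $r(z)\le8R$. So the points of $W$ are within $15R$ of $x$ and within $30R$ of each other.

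Let $N'$ be the union, over distinct $h,h'\in W$, of the events $\{a(h,\cdot)>e^{2\epsilon d(h,h')}a(h',\cdot)\}$. By (5) and $1/\epsilon\le R$, each event has probability at most $31Re^{30\epsilon R}\delta$ under $\mathcal A(h)$. By Definition 2.1, it has probability at most $61Re^{60\epsilon R}\delta$ under $\mathcal A(h'')$ for every $h''\in W$.

There are at most $(n+1)^{14R}$ such events. Since $e^{g(z,\cdot)}\le a(\pi(z),\cdot)$ and $61R\le(n+1)^{7R}$,
$$\sum_{z\in S(x,R)}\int_{N'}e^{g(z,\cdot)}d\nu\le(n+1)^{22R}e^{60\epsilon R}\delta.$$
It remains to show that $N(x)\subseteq N'$.

**The Lipschitz property.** Fix $y\notin N'$. For $z'\subseteq z$, both in $S(x,7R)$, we have $d(\pi(z),\pi(z'))\le2(r(z)+|z\setminus z'|)$. Therefore
$$|u(z)-u(z')|\le\kappa\,(r(z)+|z\setminus z'|).\tag{6}$$

First let $z\in S(x,3R)$. Then $r(z)\le4R$, so $S(z,r(z))\subseteq S(x,7R)$, and (6) gives $m(z)\ge u(z)-\kappa r(z)$. If $z'\subseteq z$ lies in $S(x,7R)$ and $|z\setminus z'|>r(z)$, then (6) gives $u(z')+3\kappa|z\setminus z'|\ge u(z)$. So the minimum defining $m(z)$ is unchanged when it is taken over all $z'\subseteq z$ in $S(x,7R)$. In particular,
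$$m(z)\le m(z-i)+3\kappa\qquad\text{if }z,\,z-i\in S(x,3R).\tag{7}$$

Next let $z\in S(x,R)$, so that $r(z)\le2R$. For $z'\subseteq z$ in $S(x,7R)$, the bounds $m\le u$ and (6) give
$$m(z')-3\kappa|z\setminus z'|\le u(z)+\kappa r(z)-2\kappa|z\setminus z'|.$$
Thus $T(z)\le u(z)+\kappa r(z)$, and so $g(z)=T(z)-\kappa r(z)$. When $|z\setminus z'|>r(z)$, the right side is at most $u(z)-\kappa r(z)\le m(z)\le T(z)$. Hence the maximum defining $T(z)$ is also unchanged when it is taken over all $z'\subseteq z$ in $S(x,7R)$.

Now let $z,\,z-i\in S(x,R)$. The last observation gives $T(z)\ge T(z-i)-3\kappa$. Conversely, let $z'\in S(z,r(z))$ attain $T(z)$. If $i\notin z'$, then $T(z-i)\ge T(z)+3\kappa$. If $i\in z'$, then $z'$ and $z'-i$ lie in $S(x,3R)$, and (7) gives
$$T(z-i)\ge m(z'-i)-3\kappa|z\setminus z'|\ge T(z)-3\kappa.$$
So $T$ is $3\kappa$-Lipschitz on $S(x,R)$. Since $r$ is $1$-Lipschitz, $g$ is Lipschitz there with constant $4\kappa=16\epsilon$. ∎

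### A.4 Proof of Theorem 4.1

Replace every $\mathcal A_j$ by $(1-\beta)\mathcal A_j+\beta\nu$, and choose positive finite densities. This preserves the privacy hypotheses. It moves $\mathcal A_0$ by at most $\beta$ and increases $\eta(x)$ by at most $\beta$. It is therefore enough to obtain the error $\eta(x)+5\beta$ for the new algorithms.

Use the construction (3). By Lemma 4.2, $|h_j|\le L_j$ and $h_j$ is $48\epsilon_j$-Lipschitz. Since $\epsilon_j=\sigma\sqrt{L_j}$, the function $\psi\ge0$ is $96\sigma$-Lipschitz. Lemma 4.3 gives
$$\sum_{z\in S(x,R_j)}\int_{N_j(x)}e^{g_j(z,\cdot)}d\nu\le e^{-8L_j}\qquad\text{if }r(x)\le R_j.\tag{8}$$
We also have
$$h_j=c_j\text{ on }S(x,1)\qquad\text{if }y\notin N_j(x)\cup N_{j+1}(x).\tag{9}$$
Indeed, $c_j$ is then $48\epsilon_j$-Lipschitz on $S(x,R_j)$. Let $z\in S(x,1)$ and $z'\subseteq z$. Either $z'\in S(x,R_j)$, or $|z\setminus z'|\ge R_j$ and so $48\epsilon_j|z\setminus z'|\ge2L_j$. In both cases $|c_j(z)-c_j(z')|\le48\epsilon_j|z\setminus z'|$, and Lemma 4.2 applies.

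**Step 1: the highest inexact scale.** Fix $x\in\mathcal D$. Call a scale $j<J$ *exact* at $y$ if, on $S(x,1)$, we have $h_j=g_j-g_{j+1}$ and $g_j$ is $16\epsilon_j$-Lipschitz. Let $k=k(y)\in\{0,\dots,J\}$ be the least index such that all scales $j$ with $k\le j<J$ are exact.

Then $G=g_k+\sum_{j<k}h_j$ on $S(x,1)$. Summing the geometric series gives
$$G(x)\le g_k(x)+L_k/3,\qquad |G(x)-G(x-i)|\le64\epsilon_k.\tag{10}$$
If $k=0$, then $G(x)=g_0(x)$.

**Step 2: a moment bound.** Put $V=\psi(x)^2+L_k\mathbf 1\{k\ge1\}$. We claim that
$$\int w(x,\cdot)\,e^Vd\nu\le1+\beta.\tag{11}$$
On $\{k=0\}$, the integrand is at most $e^{g_0(x)}$, which contributes at most $1$. On $\{k=j+1\}$, (10) bounds it by
$$\exp\big(g_{j+1}(x)+\tfrac{16}3L_j-28\psi(x)^2\big).\tag{12}$$
The part of $\{k=j+1\}$ where $\psi(x)^2\ge L_j/4$ therefore contributes at most $e^{-5L_j/3}$.

Consider an output with $k=j+1$ and $\psi(x)^2<L_j/4$. By (3), $r(x)\le R_j$ and $|h_j(x)|<3L_j/4$. If $y$ were outside $N_j(x)\cup N_{j+1}(x)$, then (9) and $R_j\ge200$ would give
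$$|c_j|=|h_j|<\tfrac34L_j+48\epsilon_j<L_j\quad\text{on }S(x,1).$$
No clipping would occur there, and scale $j$ would be exact. This contradicts $k=j+1$. Hence $y\in N_j(x)\cup N_{j+1}(x)$.

By (8), the integral of $e^{g_{j+1}(x)}$ over $N_{j+1}(x)$ is at most $e^{-32L_j}$. Suppose instead that $y\in N_j(x)\setminus N_{j+1}(x)$. Since $h_j(x)>-L_j$, (2) provides $z\subseteq x$ with
$$c_j(z)>-L_j+48\epsilon_j|x\setminus z|.$$
This forces $z\in S(x,R_j)$, because $c_j\le L_j$. It also forces $g_j(z)-g_{j+1}(z)\ge c_j(z)$, because $c_j(z)>-L_j$. As $y\notin N_{j+1}(x)$,
$$g_{j+1}(x)\le g_{j+1}(z)+32\epsilon_j|x\setminus z|\le g_j(z)+L_j.$$
By (8), the integral of $e^{g_{j+1}(x)}$ over these outputs is at most $e^{-7L_j}$.

Combining these bounds with (12), the set $\{k=j+1\}$ contributes at most
$$e^{-5L_j/3}+e^{16L_j/3}\big(e^{-32L_j}+e^{-7L_j}\big)\le3e^{-5L_j/3}.$$
Since $L_j\ge4^{j+1}\tau$, the sum over $j$ is at most $\beta$. This proves (11).

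**Step 3: privacy.** Set $V(\bot)=0$. By (11), the total weight $Z(x)$, including $\bot$, lies in $[\beta,1+2\beta]$. Moreover,
$$\mathbb E_{\mathcal B(x)}e^V\le(1+2\beta)/\beta\le e^{2\tau}.$$
By Jensen's inequality, $U=V/(2\tau)$ satisfies $\mathbb E_{\mathcal B(x)}e^U\le e$.

From (10) and the Lipschitz bound on $\psi$,
$$|\log w(x)-\log w(x-i)|\le64\epsilon_k+29\cdot96\sigma\,(2\psi(x)+96\sigma).$$
Here $\psi(x)\le\sqrt V$ and $\epsilon_0\le2\sigma\sqrt\tau+200\sigma^2$. For $k\ge1$, we have $\epsilon_k=\sigma\sqrt{L_k}\le\sigma\sqrt V$. The right side is therefore at most $s(1+s+\sqrt U)$ with $s=C\sigma\sqrt\tau$. The weight of $\bot$ does not change. Lemma 3.2 gives $\gamma(\mathcal B(x),\mathcal B(x-i))\le C\sigma\sqrt\tau$. Since $\gamma$ is symmetric, this covers all neighbours.

**Step 4: accuracy.** Let $x\in H$, so that $g_j(x)=\log a_j(x,y)$. Draw $y$ from $\mathcal A_0(x)$ and discard three events.

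- The event defining $\eta(x)$.
- The event that $a_j>e^{L_j/16}a_0$ for some $j\ge1$. Its probability is at most $\sum_{j\ge1}e^{-L_j/16}\le2\beta$.
- The remaining outputs in $\bigcup_jN_j(x)$. By (8), their probability is at most $\sum_je^{L_j/16-8L_j}\le\beta$.

For every other output, $|g_j(x)-g_0(x)|\le L_j/16$ for all $j$. Hence $|g_j(x)-g_{j+1}(x)|\le5L_j/16<L_j/2$. By (9), $h_j(x)=g_j(x)-g_{j+1}(x)$ for all $j<J$. So $G(x)=g_0(x)$, $\psi(x)=0$ and $w(x,y)=a_0(x,y)$. It follows that
$$\mathrm{TV}(\mathcal B(x),\mathcal A_0(x))\le1-\frac{1-\eta(x)-3\beta}{1+2\beta}\le\eta(x)+5\beta.\qquad∎$$

### A.5 Proof of Theorem 3.1

We apply Theorem 4.1 with $\beta_0=\beta/8$ in place of $\beta$, with $\tau=\log(1/\beta_0)$, and with
$$\sigma=33\mu+\big(176\mu^2\log(n+1)/\sqrt\tau\big)^{1/3}.$$
Since $\epsilon_j\ge\mu^2$,
$$\delta_\mu(\epsilon_j)\le\Phi\big(-\epsilon_j/(2\mu)\big)\le\exp\big(-\sigma^4R_j^2/(8\mu^2)\big).$$
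The quantity $\sigma^4R_j^2/(16\mu^2)$ is at least $68L_j$, because $\sigma\ge33\mu$. It is also at least $22R_j\log(n+1)$, because $R_j\ge2\sqrt\tau/\sigma$ and $\sigma^3\sqrt\tau\ge176\mu^2\log(n+1)$. Thus $\delta_\mu(\epsilon_j)\le\delta_j$.

Let $J\ge1$ be least with $R_{J-1}\ge32n$. Then $J-1\le\log_2n$. For $j<J$, let $\mathcal A_j$ be the algorithm supplied by Definition 2.2 at $\epsilon_j$. Fix $x_0\in H$, and let $\mathcal A_J$ always sample from $\mathcal A_{J-1}(x_0)$.

We now bound $\eta(x)$ for $x\in H$. For $1\le j<J$, the laws $\mathcal A_0(x)$ and $\mathcal A_j(x)$ are within total variation distance $2\eta$. Hence $\mathcal A_0(x)\{a_0>2a_j\}\le4\eta$.

Write $R=R_{J-1}$ and $L=L_{J-1}$, and let $E=\{a_{J-1}(x,\cdot)>e^{L/8}a_J\}$. Inequality (5) with $D=R/16\ge2n$ gives
$$\mathcal A_{J-1}(x)(E)\le2Re^{L/16}\delta_{J-1}\le\beta_0/2.$$
So $E\cap\{a_0\le2a_{J-1}\}$ has probability at most $\beta_0$ under $\mathcal A_0(x)$.

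Outside all these events, $a_0\le2a_j\le e^{L_j/16}a_j$ for $1\le j<J$, and $a_0\le2e^{L/8}a_J\le e^{L_J/16}a_J$. Thus $\eta(x)\le4\eta\log_2n+\beta_0$.

The algorithm of Theorem 4.1 is therefore within $\eta+4\eta\log_2n+8\beta_0$ of $\mathcal M$ on $H$. Its GDP parameter $C\sigma\sqrt\tau$ is at most $\mu^*$.

Finally, the largest value of $\epsilon$ that we used is at most
$$\sigma^2\max\{R_0,64n\}\le2\sigma\sqrt\tau+200n\sigma^2\le\mu^*+n(\mu^*)^2.$$
This also proves Corollary 5.3. ∎

### A.6 Proof of Theorem 4.4

**An information bound.** We use a standard argument; compare [2]. Let $X$ have $n$ independent coordinates, each encoded as one record, and let $Y$ be the output of a $\mu'$-GDP algorithm on $X$. Replacing a record changes the output law by at most $2\mu'$ in $\gamma$, and hence by at most $2\mu'^2$ in Kullback–Leibler divergence. By independence,
$$I(X;Y)\le\sum_iI(X_i;Y\mid X_{-i})\le2n\mu'^2.$$
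Suppose that an event has probability at least $1/2$ under the joint law of $(X,Y)$, and at most $e^{-K}$ under the product of the marginals. Data processing then gives
$$K/2-\log2\le2n\mu'^2.\tag{13}$$

**The example.** We take $H$ to be a net, as in lower bounds for Lipschitz extension [9]. Put
$$s=\big\lfloor\min\{(\tau/\mu^2)^{1/3},\sqrt n\}\big\rfloor,\qquad a=\mu\sqrt s,\qquad K=a^2n/64.$$
The hypotheses give $1\le s\le n/4$ and $K\ge\min\{\mu^{4/3}n,\mu^2n^{3/2}\}/128\ge3$. It suffices to prove that $\mu'\ge ca$.

Choose $q$ so large that $2^nq^{-n/4}\le e^{-2K}$. Let $\mathcal D$ consist of the subsets of $[n]\times[q]$ of size at most $n$. Identify a word $v\in[q]^n$ with the dataset $\{(i,v_i):i\le n\}$. On words, $d$ is twice the Hamming distance.

Let $H$ be a maximal set of words at pairwise Hamming distance at least $s$. For $h\in H$, define
$$\mathcal M(h)=N(a\mathbf 1_h,I)\quad\text{on }\mathbb R^{n\times q}.$$
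Words at Hamming distance $t\ge s$ have means at distance $a\sqrt{2t}\le2\mu t$. So $\mathcal M$ is $\mu$-GDP on $H$.

**The test.** Let $F_v=\{y:\sum_iy_{i,v_i}\ge an/2\}$, and let $p(y)$ be the fraction of words $v$ with $y\in F_v$. Put $E_v=F_v\cap\{p\le e^{-K}\}$.

Under $\mathcal M(h)$, the sum defining $F_v$ is normal with variance $n$. Its mean is $a$ times the number of coordinates where $v$ and $h$ agree. A uniform $v$ has at least $n/4$ agreements with probability at most $2^nq^{-n/4}$. Hence
$$\mathbb E_{\mathcal M(h)}\,p\le e^{-2K}+e^{-a^2n/32}=2e^{-2K}.$$
Markov's inequality gives $\mathcal M(h)\{p>e^{-K}\}\le2e^{-K}$.

By maximality, every word $v$ is within Hamming distance $s$ of some $h\in H$. These two words agree in at least $3n/4$ coordinates, so $\mathcal M(h)(F_v)\ge1-e^{-2K}$. Let $\mathcal B$ be $\mu'$-GDP and $\beta$-close to $\mathcal M$ on $H$, and put $k=\min\{\tau,K\}\ge3$. Then
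$$\mathcal B(h)(E_v)\ge1-\beta-3e^{-K}\ge1-4e^{-k}\ge\Phi(c_0\sqrt k)$$
for an absolute constant $c_0>0$.

*Case 1: $2s\mu'>c_0\sqrt k$.* The choice of $s$ gives $\sqrt\tau/s\ge a$ and $\sqrt K/s\ge a/8$. Hence $\mu'\ge c_0a/16$.

*Case 2: $2s\mu'\le c_0\sqrt k$.* Group privacy gives $\mathcal B(v)(E_v)\ge1/2$ for every word $v$. If $v$ is uniform and independent of the output, then the output lies in $E_v$ with probability at most $e^{-K}$, by the definition of $p$. So (13) gives $2n\mu'^2\ge K/2-\log2\ge K/4$. Hence $\mu'\ge a/23$. ∎

### A.7 Proof of Theorem 4.5

Let the datasets be the sets of at most $n$ records $(i,v,b)\in[n]\times\mathbb N\times\{0,1\}$.

**Part 1.** Define $\mathcal A$ as follows. If a value $v$ occurs in $t>n/2$ records, output $v$ with probability $\Phi(\mu(t-3n/4))$. In all other cases output $\bot$. At most one value can qualify.

For neighbouring datasets, the output laws have $\gamma\le\mu$ unless the count crosses $n/2$. In that case their total variation distance is at most $\Phi(-\mu(n/4-1))\le\Phi(-\mu n/5)$.

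Let $\epsilon_h=n\mu^2/16\ge1$ and $\ell\sim N(\mu^2/2,\mu^2)$. For $\epsilon\le\epsilon_h$,
$$\delta_\mu(\epsilon)=\mathbb E(1-e^{\epsilon-\ell})_+\ge(1-e^{-1})\,\mathbb P(\ell\ge2\epsilon_h)\ge\tfrac12\Phi(-\mu n/8).$$
Since $\mu n\ge4\sqrt n$, this exceeds $\Phi(-\mu n/5)$ for large $n$. Thus $\mathcal A$ is $(\epsilon_h,\mu)$-head GDP.

Let $\mathcal B$ be GDP with any finite parameter. The probabilities $\mathcal B(\varnothing)(\{v\})$ tend to zero as $v\to\infty$. By group privacy, some $v^*$ satisfies $\mathcal B(x)(\{v^*\})\le1/6$ for every $x\in\mathcal D$. On $n$ records with value $v^*$, however, $\mathcal A$ outputs $v^*$ with probability $\Phi(\mu n/4)\ge2/3$. This proves part 1.

**Part 2.** Now $\epsilon_h=1$. The inputs of the task are the datasets $\{(i,v,b_i):i\le n\}$. A correct answer is either the value $v$ or a binary word that agrees with $b$ in at least $2n/3$ places.

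For $\epsilon\le1$, use $\mathcal A$. For $\epsilon\ge1$, use randomized response. Independently for each $i$, report whether the dataset contains a record $(i,\cdot,1)$, truthfully with probability $e/(1+e)>2/3$. This is $1$-DP, and it succeeds with probability tending to one.

Suppose that a $\mu'$-GDP algorithm succeeds with probability $2/3$ on every input of the task. Take $v^*$ as in part 1, and let $b$ be uniform. The algorithm outputs a correct binary word with probability at least $1/2$. By Hoeffding's inequality, an output independent of $b$ does so with probability at most $e^{-n/18}$. So (13) gives
$$n/36-\log2\le2n\mu'^2.$$
For large $n$, this rules out $\mu'\le1/10$. ∎
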